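# ON THE NECESSITY OF THE STRONG RECESSION CONDITION FOR ABSTRACT INEQUALITY SYSTEMS IN BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Ng obtained error bounds and stability results for the system $F\ge_K0$, with a nonclosed convex cone $K$, by assuming that $K$ contains a translate of its closure $C$. We ask when this assumption is needed under the Robinson condition. Call $K$ transparent if every solution of a smooth system $F\ge_C0$ at which the Robinson condition holds is a limit of solutions of $F\ge_K0$. For separable $C$, we prove that the assumption is necessary for the transparency of cones with closure $C$ if and only if $C$ has nonempty relative interior and complemented span. For cones that are countable unions of cs-compact sets, in a separable or reflexive space, we characterize transparency in dual terms. An approximate form of the assumption is always sufficient. For cones of this class that are dense in the positive cone of $L_p[0,1]$, the approximate form is necessary exactly when $1<p\le2$ or $p=\infty$.

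**Key words.** abstract inequality, nonclosed cone, strong recession cone, Robinson condition, error bound

**AMS subject classifications.** 90C48, 90C31, 49K40, 46B20

## 1. Introduction.

Let $F$ be a smooth map between Banach spaces $X$ and $Y$. Let $K\subseteq Y$ be a nonempty convex cone, which may be nonclosed and may omit the origin, and put $C:=\overline K$. We compare the abstract inequality
$$F(x)\ge_K0,\quad\text{that is,}\quad F(x)\in K,\tag{1.1}$$
with its relaxation
$$F(x)\ge_C0.\tag{1.2}$$
Their solution sets are denoted by $S$ and $S_{\rm cl}$. System (1.2) is stable near any solution $\bar x$ that satisfies the Robinson condition
$$F'(\bar x)X-C=Y;\tag{1.3}$$
see [13]. This condition does not distinguish $K$ from $C$, and it may hold while $S$ is empty. We call $K$ *transparent* if, for every system, (1.3) at a point $\bar x\in S_{\rm cl}$ forces $\bar x\in\overline S$. For such cones, local estimates for (1.2) pass to (1.1) with no loss in the constants.

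Earlier work on nonclosed constraints includes the following.

- *Relative interiors.* Dedieu [3] treated finite analytic systems containing strict inequalities. Li and Ng [8] treated (1.1) in Hilbert spaces when $\operatorname{ri}K\ne\emptyset$.
- *Strong recession.* In [9], the work closest to ours, Li and Ng used the cone $\operatorname{srec}K:=\{c:c+C\subseteq K\}$. Under (1.3), their hypothesis on $K$ is
$$\operatorname{srec}K\ne\emptyset.\tag{1.4}$$
It is weaker than $\operatorname{ri}K\neq\emptyset$, and it allows one to solve (1.1) by solving $F(x)-\varepsilon c\in C$.
- *Open mapping theorems without closedness.* For convex relations, closedness can be replaced by conditions on convex series [5, 16], but surjectivity is then assumed for the nonclosed relation itself. The perturbation results of [2] need no closedness and yield solutions up to an arbitrarily small residual.

These results do not say whether (1.4) is necessary, or which cones are transparent. We obtain the following answers.

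- *Necessity of* (1.4). Let $C$ have cardinality at most that of the continuum, as every separable cone does. All transparent cones with closure $C$ satisfy (1.4) if and only if $\operatorname{ri}C\ne\emptyset$ and $\overline{\operatorname{span}}\,C$ is complemented in $Y$. Otherwise $C$ can be partitioned into three dense transparent cones, none of which satisfies (1.4) (Theorem 3.4).
- *A characterization.* Let $Y$ be separable or reflexive, and let $K$ be a countable union of cs-compact sets (for instance, a countable union of closed convex sets). Then transparency is decided by linear systems, and it is equivalent to the absence of a certain type of sequence in $Y^*$ (Theorem 4.2).
- *A replacement for* (1.4). An approximate version of (1.4), written $\delta(K)=0$, always implies transparency (Proposition 3.1). For cones of the above class that are dense in the positive cone, the converse holds in $\ell_p$ exactly when $p>1$, and in $L_p[0,1]$ exactly when $1<p\le2$ or $p=\infty$ (Theorem 4.4).

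The partition in the first result uses the axiom of choice, but there are also familiar transparent cones that violate (1.4). The Muckenhoupt $A_1$ weights in $L_p[0,1]$, $1<p<\infty$, form one (Example 4.1). The role of complementation has a precedent in Snyder's work [15] on the embedding of $c_0$ in $\ell_\infty$. We work under (1.3) throughout; the nonsurjective case, which [9] also covers, is not considered.

Section 2 collects the tools, and section 3 treats the necessity of (1.4). Section 4 contains the criteria and their consequences for error bounds and stability.

## 2. Preliminaries.

All Banach spaces are real. The closed unit ball of $X$ is $\mathbb B_X$, and $\mathbb B:=\mathbb B_Y$. We put
$$K_0:=K\cup\{0\},\qquad C_1:=C\cap\mathbb B,$$
so that $K+K_0=K$. For $D\subseteq Y$ and $f\in Y^*$, let
$$\sigma_D(f):=\sup_{d\in D}f(d),\qquad \pi(f):=\sigma_{C_1}(f).$$
Recall that $\sigma_{H\cap\mathbb B}(f)=\mathrm d(f,H^\circ)$ for a closed convex cone $H$ with polar cone $H^\circ$.

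An operator $A\in\mathcal L(X,Y)$ is *regular* if $AX-C=Y$. The following facts are due to Robinson [12, 13].

**Proposition 2.1.** *Let $A$ be regular.*

(i) *All operators sufficiently near $A$ are regular, and there is $M>0$ such that*
$$\mathbb B\subseteq MC_1-A(M\mathbb B_X).\tag{2.1}$$

(ii) *If $F$ is $C^1$ near $\bar x\in S_{\rm cl}$ and $F'(\bar x)=A$, then there is $\kappa$ such that $\mathrm d(x,S_{\rm cl})\le\kappa\,\mathrm d(F(x),C)$ for all $x$ near $\bar x$.*

**Definition 2.2.** *The cone $K$ is transparent if $\bar x\in\overline S$ whenever $F$ is a $C^1$ map from an open subset of a Banach space into $Y$, $\bar x\in S_{\rm cl}$, and $F'(\bar x)$ is regular.*

Following Jameson [5], a set $D$ is *cs-compact* if every series $\sum\lambda_jd_j$ with $d_j\in D$, $\lambda_j\ge0$ and $\sum\lambda_j=1$ converges to a point of $D$. Such sets are bounded and convex, and every closed bounded convex set is cs-compact. If $D$ and $D'$ are cs-compact, so are $D+D'$, $tD$ and $[0,1]D$.

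Let $\mathcal D(K)$ be the family of cs-compact sets $D$ with $0\in D\subseteq K_0$. If $D\in\mathcal D(K)$, $d_j\in D$, and $(t_j)$ is nonnegative and summable, then $\sum t_jd_j\in K_0$.

**Definition 2.3.** (a) *The recession defect of $K$ is*
$$\delta(K):=\inf\{\delta>0:\ y+C_1\subseteq D+\delta\mathbb B\ \text{ for some }y\in Y,\ D\in\mathcal D(K)\}.$$

(b) *The cone $K$ is $\sigma$-cs-compact if it is a countable union of cs-compact sets.*

(c) *A sequence $(f_n)$ in $Y^*$ is $K$-null if it is weak$^*$ null and $\sigma_D(f_n)\to0$ for every $D\in\mathcal D(K)$.*

The class in (b) contains the cones that are countable unions of closed convex sets, and their continuous linear images. It also contains every cone defined by a family of homogeneous continuous linear equalities, inequalities and strict inequalities.

Taking finite sums of sets $[0,1]D$, we see that a $\sigma$-cs-compact cone has an *exhaustion*, meaning an increasing sequence $(D_m)$ in $\mathcal D(K)$ with union $K_0$. A $K$-null sequence remains $K$-null if we pass to a subsequence, multiply by bounded positive scalars, or add a norm null sequence.

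The next lemma is the iteration of Graves [4], arranged so that the slack stays in $K$.

**Lemma 2.4.** *Let $F$ be $C^1$ near $\bar x\in S_{\rm cl}$ and let $A:=F'(\bar x)$. Suppose that*
$$\mathbb B\subseteq D-A(M\mathbb B_X)+\tfrac12\mathbb B\tag{2.2}$$
*for some $D\in\mathcal D(K)$ and $M>0$. Then $\bar x\in\overline S$.*

*Proof.* Take any $\rho>0$ so small that $\|F'(x)-A\|\le1/(4M)$ on $\bar x+\rho\mathbb B_X$. Put $x_0:=\bar x$, and choose $k_0\in K$ with $\|F(x_0)-k_0\|\le\rho/(4M)$. Given $x_j$ and $k_j$, use (2.2) to write
$$r_j:=F(x_j)-k_j=\|r_j\|\,(d_j-Au_j+\tfrac12b_j),$$
where $d_j\in D$, $\|u_j\|\le M$ and $b_j\in\mathbb B$. Set $x_{j+1}:=x_j+\|r_j\|u_j$ and $k_{j+1}:=k_j+\|r_j\|d_j$. Then
$$r_{j+1}=F(x_{j+1})-F(x_j)-A(x_{j+1}-x_j)+\tfrac12\|r_j\|b_j.$$
By induction, the iterates stay in $\bar x+\rho\mathbb B_X$ and $\|r_{j+1}\|\le\frac34\|r_j\|$. Thus $(x_j)$ converges to a point $x^*$ of this ball, and
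$$F(x^*)=k_0+\sum_j\|r_j\|d_j\in K+K_0=K.\qquad∎$$

**Lemma 2.5.** *Let $(D_m)$ be an exhaustion of $K$. Let $(f_n)$ be weak$^*$ null, with $\sigma_{D_m}(f_n)\to0$ for each $m$.*

(i) *The sequence $(f_n)$ is $K$-null.*

(ii) *If $\|f_n\|=1$ for all $n$ and $A\in\mathcal L(X,Y)$ satisfies $\|A^*f_n\|\to0$, then $AX-K\ne Y$.*

*Proof.* (i) Otherwise there are $D\in\mathcal D(K)$, $d_j\in D$, $\varepsilon>0$ and a subsequence with $f_{n_j}(d_j)\ge\varepsilon$. The map $\Phi(\lambda):=\sum\lambda_jd_j$ is continuous from the complete metric space $\ell_1^+$ into $K_0$. By Baire's theorem, some $\Phi^{-1}(\overline{D_m})$ has an interior point $\lambda$ relative to $\ell_1^+$. Hence there is $t>0$ with $\Phi(\lambda)+td_j\in\overline{D_m}$ for all $j$. This gives
$$\sigma_{D_m}(f_{n_j})\ge f_{n_j}(\Phi(\lambda))+t\varepsilon\to t\varepsilon,$$
a contradiction.

(ii) The sets $G_m:=D_m-A(m\mathbb B_X)$ satisfy $\sigma_{G_m}(f_n)\to0$. If $AX-K=Y$, they cover $Y$. By Baire's theorem, $y+\varepsilon\mathbb B\subseteq\overline{G_m}$ for some $y$, $m$ and $\varepsilon>0$. Also $-y\in G_l$ for some $l$. Then $\varepsilon\le\sigma_{G_m}(f_n)+\sigma_{G_l}(f_n)\to0$, a contradiction. ∎

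## 3. Necessity of the strong recession condition.

We begin with a sufficient condition that applies to every convex cone.

**Proposition 3.1.** *If $\operatorname{srec}K\ne\emptyset$, then $\delta(K)=0$. If $\delta(K)=0$, then $K$ is transparent.*

*Proof.* For $c\in\operatorname{srec}K$, take $y=c$ and $D=[0,1](c+C_1)$ in the definition of $\delta(K)$. This proves the first assertion.

Now let $\delta(K)=0$, and let $A$ be regular, with $M$ as in (2.1). Choose $y\in Y$ and $D\in\mathcal D(K)$ with $y+C_1\subseteq D+(4M)^{-1}\mathbb B$. Then
$$\mathbb B\subseteq MD-My-A(M\mathbb B_X)+\tfrac14\mathbb B.$$
Since $K-AX$ is dense in $Y$, we have $-My\in k-Au+\frac14\mathbb B$ for some $k\in K$ and $u\in X$. Therefore (2.2) holds with the set $MD+[0,k]$ and the constant $M+\|u\|$, and Lemma 2.4 applies. ∎

For a closed convex cone $C$, let $Z:=\overline{\operatorname{span}}\,C$, and let $\operatorname{ri}C$ be the interior of $C$ in $Z$. We call $C$ *split* if $\operatorname{ri}C\ne\emptyset$ and $Z$ is complemented in $Y$. The next two lemmas show that, unless $C$ is split, every regular system takes many linearly independent values in $C$.

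**Lemma 3.2.** *If $A$ is regular and $AX\cap C$ spans a finite-dimensional space, then $C$ is split.*

*Proof.* Put $R:=AX$, $L:=\operatorname{span}(R\cap C)$ and $Z_0:=C-C$. Let $e$ be the sum of a basis of $L$ chosen from $R\cap C$, with $e=0$ if $L=\{0\}$. For each $r\in L$ we have $te-r\in C$ for all large $t$.

By regularity, any $c\in C$ can be written as $r-c'$ with $r\in R$ and $c'\in C$. Then $r\in R\cap C$, so $te-c=(te-r)+c'\in C$ for large $t$. It follows that
$$\text{for each }z\in Z_0,\quad te-z\in C\ \text{ for all large }t.\tag{3.1}$$
If $z\in R\cap Z_0$, then (3.1) gives $te-z\in R\cap C$. Thus $R\cap Z_0=L$.

Let $P$ be a bounded projection of $Y$ onto $L$. Since $Y=R+Z_0$, the formula
$$\Pi(r+z):=r-Pr\qquad(r\in R,\ z\in Z_0)$$
gives a well-defined linear map on $Y$, which is bounded by (2.1). It vanishes on $Z_0$, and $y-\Pi y\in Z_0$ for all $y$. Hence $I-\Pi$ is a bounded projection onto $Z_0$, so $Z_0=Z$ is closed and complemented.

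By (3.1), $e$ is an algebraic interior point of the closed convex set $C$ in the Banach space $Z$. Baire's theorem gives $e\in\operatorname{ri}C$. ∎

Write $\mathfrak c$ for the cardinality of the continuum.

**Lemma 3.3.** *Suppose that $C$ is not split. Let $F$ be $C^1$ on an open neighborhood $U$ of $\bar x\in S_{\rm cl}$, with $F'(\bar x)$ regular. Then $F(U)\cap C$ contains a compact linearly independent set of cardinality $\mathfrak c$.*

*Proof.* Shrinking $U$, we may assume that $F'(x)$ is regular for every $x\in U$. Put $W:=U\cap S_{\rm cl}$. We claim that $F(V)$ spans an infinite-dimensional space for every nonempty relatively open $V\subseteq W$.

Suppose that $F(V)$ lies in a finite-dimensional subspace $L$. Take $x\in V$, put $A:=F'(x)$, and let $Au\in C$. Since $F(x)+tAu\in C$ for $t>0$, we have $\mathrm d(F(x+tu),C)=o(t)$ as $t\downarrow0$. Proposition 2.1(ii) gives $x_t\in S_{\rm cl}$ with $x_t=x+tu+o(t)$. These points belong to $V$ for small $t$, so
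$$Au=\lim_{t\downarrow0}\frac{F(x_t)-F(x)}t\in L.$$
Thus $AX\cap C\subseteq L$, contrary to Lemma 3.2. The claim is proved.

We now follow Mycielski's construction [11]. For finite binary strings $s$, we choose open balls $U_s$, centered in $W$ and of radius at most $2^{-|s|}$, such that

- $\overline{U_s}\subseteq U$ and $\overline{U_{s0}}\cup\overline{U_{s1}}\subseteq U_s$;
- for each $n\ge1$ and any choice of $x_s\in\overline{U_s}$, $|s|=n$, the $2^n$ vectors $F(x_s)$ are linearly independent.

At each level, the claim lets us choose the centers one at a time so that their images are independent. Independence of finitely many vectors is an open condition, so sufficiently small radii will do.

Each $\omega\in\{0,1\}^{\mathbb N}$ determines a limit $x_\omega\in W$ of centers. The map $\omega\mapsto F(x_\omega)$ is continuous. Finitely many distinct sequences $\omega$ have distinct initial strings of some common length, so their images are independent. The range of this map is the required set. ∎

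**Theorem 3.4.** *Let $C$ be a closed convex cone in a Banach space $Y$.*

(i) *If $C$ is split, then for every convex cone $K$ with closure $C$,*
$$K\text{ is transparent}\iff\operatorname{srec}K\ne\emptyset\iff\operatorname{ri}C\subseteq K.$$

(ii) *If $C$ is not split and $\operatorname{card}C\le\mathfrak c$, then there is a linear functional $\varphi$ on $Y$ such that each of the cones*
$$C\cap\{\varphi>0\},\qquad C\cap\{\varphi=0\},\qquad C\cap\{\varphi<0\}$$
*is dense in $C$, is transparent, and has empty strong recession cone.*

*Proof.* (i) Since $\operatorname{ri}C+C\subseteq\operatorname{ri}C$, the third condition implies the second. The second implies the first by Proposition 3.1.

Let $K$ be transparent, let $e\in\operatorname{ri}C$, and let $N$ be a closed complement of $Z$. The linear map $F(z,t):=z+te$ on $N\times\mathbb R$ is regular, because $\mathbb Re-C=Z$. As $(0,1)\in S_{\rm cl}$, there is $(z,t)\in S$ with $t>0$. The relation $z+te\in K\subseteq Z$ forces $z=0$. Hence $e\in K$.

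(ii) We use a linear version of Bernstein's transfinite construction. Every compact subset of $C$ is the closure of a countable set, so there are at most $\mathfrak c$ of them. Consider the pairs $(\Gamma,\varepsilon)$ in which $\Gamma\subseteq C$ is a compact linearly independent set of cardinality $\mathfrak c$ and $\varepsilon\in\{-1,0,1\}$. List them as $(\Gamma_\alpha,\varepsilon_\alpha)$, $\alpha<\mathfrak c$, allowing repetitions. Choose recursively
$$c_\alpha\in\Gamma_\alpha\setminus\operatorname{span}\{c_\beta:\beta<\alpha\}.$$
This is possible because the span has dimension less than $\mathfrak c$. The vectors $c_\alpha$ are independent, so some linear functional $\varphi$ on $Y$ satisfies $\varphi(c_\alpha)=\varepsilon_\alpha$ for all $\alpha$.

Let $K$ be any of the three cones. By construction, $K$ meets $F(U)$ whenever $F$ and $U$ are as in Lemma 3.3. Taking $F$ to be the identity of $Y$ shows that $\overline K=C$. Taking $F$ arbitrary then shows that $K$ is transparent. Finally, $\varphi(C)=\mathbb R$, so $K$ contains no translate of $C$. ∎

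**Corollary 3.5.** *A separable Banach space is isomorphic to a Hilbert space if and only if all its transparent linear subspaces are closed.*

*Proof.* A closed subspace is split exactly when it is complemented. By Theorem 3.4, all transparent subspaces are closed exactly when all closed subspaces are complemented. The latter property characterizes the spaces isomorphic to Hilbert spaces [10]. ∎

## 4. Criteria for transparency and stability.

We now turn to individual cones, mainly in the $\sigma$-cs-compact class.

### 4.1. A dual criterion.

**Definition 4.1.** *An obstruction for $K$ is a $K$-null sequence $(f_n)$ of unit vectors for which there is $\eta\in(0,1]$ such that*
$$\pi(f)\ge\eta\|f\|\quad\text{for all }f\in\operatorname{span}\{f_n\}.\tag{4.1}$$

Condition (4.1) says that the unit sphere of the span lies at a positive distance from $C^\circ$.

**Theorem 4.2.** *Let $Y$ be separable or reflexive, and let $K$ be $\sigma$-cs-compact. The following assertions are equivalent.*

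(a) *$K$ is transparent.*

(b) *$AX-K=Y$ for every Banach space $X$ and every regular $A\in\mathcal L(X,Y)$.*

(c) *$K$ has no obstruction.*

*If $Y$ is reflexive, it suffices in* (b) *to consider the inclusion maps of closed subspaces of $Y$.*

*Proof.* (a)$\Rightarrow$(b). For $y\in Y$, the map $F(x):=Ax-y$ has $S_{\rm cl}\ne\emptyset$, and hence $S\neq\emptyset$.

(b)$\Rightarrow$(c). Let $(f_n)$ be an obstruction. By Lemma 2.5(ii), it suffices to find a regular $A$ with $\|A^*f_n\|\to0$ along a subsequence.

Suppose first that $Y$ is reflexive. Let $N:=\bigcap_n\ker f_n$, with quotient map $Q:Y\to Y/N$. Then $(Y/N)^*=N^\perp$ is the norm closed span of the $f_n$, on which (4.1) still holds. The set $Q(C_1)$ is convex and weakly compact, so by separation it contains $\eta\mathbb B_{Y/N}$. Therefore the inclusion $A:N\to Y$ is regular, and $A^*f_n=0$.

Suppose next that $Y$ is separable, and let $(y_j)$ be dense in $\mathbb B$. We choose $n_1<n_2<\cdots$ and $r_j\in y_j+(2/\eta)C_1$ such that
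$$|f_{n_i}(r_j)|\le1/i\quad(j<i),\qquad f_{n_i}(r_j)=0\quad(j\ge i).\tag{4.2}$$
At step $j$, choose $n_j$ using weak$^*$ nullity. Let $L:=\operatorname{span}\{f_{n_1},\dots,f_{n_j}\}$, and let $Q:Y\to L^*$ be the evaluation map. By (4.1), the closure of $Q(C_1)$ contains $\eta\mathbb B_{L^*}$. Since $L^*$ is finite-dimensional and $Q(C_1)$ is convex, $Q(C_1)$ contains $(\eta/2)\mathbb B_{L^*}$. We can therefore choose $r_j\in y_j+(2/\eta)C_1$ with $Qr_j=0$.

Define $A:\ell_1\to Y$ by $A\lambda:=\sum\lambda_jr_j$. By (4.2), $\|A^*f_{n_i}\|\le1/i$. Successive approximation expresses each $y\in Y$ as $\sum\lambda_jy_j$ with $\lambda\in\ell_1^+$, and then $y\in A\lambda-C$. Thus $A$ is regular.

(c)$\Rightarrow$(a). Let $A$ be regular and let $(D_m)$ be an exhaustion of $K$. By (2.1),
$$\|f\|\le M(\pi(f)+\|A^*f\|)\quad\text{for all }f\in Y^*.\tag{4.3}$$
We claim that, for some $m$,
$$\|f\|\le m(\sigma_{D_m}(f)+\|A^*f\|)\quad\text{for all }f\in Y^*.\tag{4.4}$$
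By separation, (4.4) places $\mathbb B$ in the closure of $mD_m-A(m\mathbb B_X)$. Thus (a) will follow from Lemma 2.4.

If the claim fails, there are unit vectors $f_n$ with $\sigma_{D_n}(f_n)+\|A^*f_n\|<1/n$. Any weak$^*$ cluster point $f$ satisfies $A^*f=0$ and $f\le0$ on $K$, so $f=0$ by (4.3). Hence $(f_n)$ is weak$^*$ null, and it is $K$-null by Lemma 2.5(i).

As in Kato's perturbation theory [7], we pass to a subspace on which $A^*$ is small. A normalized weak$^*$ null sequence has a basic subsequence [1, section 1.5]. We may therefore assume that $\max|a_n|\le\beta\|\sum a_nf_n\|$ for some $\beta$ and all finite sums. Passing to a further subsequence, we arrange that $\sum\|A^*f_n\|\le1/(2\beta M)$. Then $M\|A^*f\|\le\|f\|/2$ on the span, and (4.3) yields $\pi(f)\ge\|f\|/(2M)$ there. So $(f_n)$ is an obstruction, contrary to (c). ∎

### 4.2. Positive cones of classical spaces.

The defect has a similar dual description, which involves the individual functionals rather than their span.

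**Lemma 4.3.** *Let $Y$ be separable, let $C-C$ be dense in $Y$, and let $K$ be $\sigma$-cs-compact. Then $\delta(K)>0$ if and only if there is a $K$-null sequence $(f_n)$ in $\mathbb B_{Y^*}$ with $\inf_n\pi(f_n)>0$.*

*Proof.* Given such a sequence, an inclusion $y+C_1\subseteq D+\delta\mathbb B$ with $D\in\mathcal D(K)$ yields $f_n(y)+\pi(f_n)\le\sigma_D(f_n)+\delta$. Letting $n\to\infty$ gives $\delta\ge\inf_n\pi(f_n)$.

Conversely, let $0<\delta<\delta(K)$. Take an exhaustion $(D_n)$ and a dense sequence $(k_i)$ in $K$, and put
$$y_n:=n\sum_{i\le n}k_i,\qquad G_n:=nD_n+\sum_{i\le n}[0,2nk_i]\in\mathcal D(K).$$
The set $y_n+C_1$ is not contained in the closure of $G_n+\delta\mathbb B$. Separation gives a unit vector $f_n$ with
$$1\ge\pi(f_n)>\delta+\sigma_{G_n}(f_n)-f_n(y_n)=\delta+n\sigma_{D_n}(f_n)+n\sum_{i\le n}|f_n(k_i)|.$$
The $k_i$ span a dense subspace of $Y$, so $(f_n)$ is weak$^*$ null. It is $K$-null by Lemma 2.5(i). ∎

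Write $L_p:=L_p[0,1]$.

**Theorem 4.4.** *Let $C$ be the cone of nonnegative elements of $Y$.*

(i) *Let $Y$ be $c_0$, or $\ell_p$ with $1<p\le\infty$, or $L_p$ with $1<p\le2$ or $p=\infty$. Then a $\sigma$-cs-compact convex cone $K$ with closure $C$ is transparent if and only if $\delta(K)=0$.*

(ii) *Let $Y$ be $\ell_1$, $L_1$, or $L_p$ with $2<p<\infty$. Then there is a transparent cone $K$ with closure $C$ and $\delta(K)>0$. It can be taken to be the union of an increasing sequence of closed convex cones.*

*Proof.* (i) By Proposition 3.1, only necessity needs proof. For $p=\infty$, the cone $C$ has interior points, and necessity follows from Theorem 3.4(i) and Proposition 3.1.

In the other cases, $Y^*$ is $\ell_q$ with $1\le q<\infty$ or $L_q$ with $2\le q<\infty$, and $\pi(f)=\|f^+\|_q$. Suppose that $\delta(K)>0$. Lemma 4.3 gives a $K$-null sequence with
$$\|f_n\|_q\le1,\qquad\|f_n^+\|_q\ge\delta>0.$$
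We construct an obstruction, using the alternative of Kadec and Pełczyński [6]. We may pass to subsequences and add norm null sequences, rescaling and decreasing $\delta$ when necessary.

*Case I: $Y^*=\ell_q$, or $Y^*=L_q$ and $\liminf\|f_n\|_1=0$.* A subsequence tends to zero coordinatewise or in measure. By the gliding hump argument, we may assume that the $f_n$ have disjoint supports. Put
$$g_n:=f_{2n}-|f_{2n+1}|.$$
This bounded disjoint sequence is weak$^*$ null. It is $K$-null because $g_n\le f_{2n}$ on $C$. Moreover, $\|g_n^\pm\|_q\ge\delta$ and $\|g_n\|_q\le2$. For a finite sum $f=\sum a_ng_n$ we get
$$\|f^+\|_q^q\ge\delta^q\sum|a_n|^q\ge(\delta/2)^q\|f\|_q^q.$$
Thus $(g_n/\|g_n\|_q)$ is an obstruction.

*Case II: $Y^*=L_q$ and $\liminf\|f_n\|_1>0$.* Since $(f_n)$ is weakly null, we may assume that it is a block sequence of the Haar system, with $\int f_n=0$ and $\|f_n\|_1\ge b>0$. The Haar system is unconditional in $L_r$ for $1<r<\infty$ [1, Chapter 6]. Together with Khintchine's inequality, this shows that $\|\sum a_nf_n\|_r$ is equivalent to $\|\Sigma\|_r$, with constants depending only on $r$, where $\Sigma:=(\sum a_n^2f_n^2)^{1/2}$. Since $q\ge2$, Minkowski's inequality gives
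$$\|\Sigma\|_q\le\|a\|_2,\qquad\|\Sigma\|_{3/2}\ge\|\Sigma\|_1\ge b\|a\|_2.$$
Combining these estimates with Hölder's inequality, we find $\beta$ such that
$$\|f\|_q\le\beta\|f\|_{3/2}\le\beta\|f\|_1^{1/3}\|f\|_q^{2/3}\quad\text{for all }f\in\operatorname{span}\{f_n\}.$$
As $\int f=0$, it follows that
$$\|f\|_q\le\beta^3\|f\|_1=2\beta^3\|f^+\|_1\le2\beta^3\pi(f).$$
Thus $(f_n/\|f_n\|_q)$ is an obstruction.

In both cases $K$ is not transparent, by Theorem 4.2.

(ii) Up to a lattice isometry, the underlying measure space is the disjoint union of two copies $\Omega_1,\Omega_2$ of $[0,1]$ or of $\mathbb N$. Define $u_n,v_n\in Y^*$, supported in $\Omega_1$ and $\Omega_2$ respectively, and exponents $t<s$ as follows.

| $Y$ | $u_n$ | $v_n$ | $s$ | $t$ |
|---|---|---|---|---|
| $L_p$, $2<p<\infty$ | Rademacher functions | disjoint nonnegative unit vectors | $2$ | $p/(p-1)$ |
| $L_1$ | $\mathbf 1_{(2^{-n},2^{1-n})}$ | $\mathbf 1_{(0,2^{-n})}$ | $\infty$ | $1$ |
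| $\ell_1$ | $\mathbf 1_{\{n\}}$ | $\mathbf 1_{\{n,n+1,\dots\}}$ | $\infty$ | $1$ |

Both sequences are weak$^*$ null. For finitely supported $a\ge0$,
$$\Big\|\sum a_nu_n\Big\|\le\|a\|_s,\qquad\Big\|\sum a_nv_n\Big\|=\|a\|_t.\tag{4.5}$$
Put $w_n:=u_n-v_n$ and
$$K_m:=\{y\in C:\ w_n(y)\le0\text{ for all }n\ge m\},\qquad K:=\bigcup_{m\ge1}K_m.$$
The elements $y\in C$ with $u_n(y)=0$ for all large $n$ are dense in $C$ and belong to $K$. Hence $\overline K=C$. The sets $K_m\cap m\mathbb B$ form an exhaustion, so $(w_n)$ is $K$-null by Lemma 2.5(i). Since $\pi(w_n)=\|u_n^+\|$ is a positive constant, Lemma 4.3, applied to $(w_n/2)$, gives $\delta(K)>0$.

To prove transparency, we first compute $K_m^\circ$. By (4.5), $Ja:=\sum a_nw_n$ defines a bounded operator from $\ell_t$ to $Y^*$. It is weak$^*$ continuous: for $t>1$ by reflexivity, and for $t=1$ because it is the adjoint of the map $y\mapsto(w_n(y))$ into $c_0$.

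Let $g=Ja-h$ with $a\ge0$ and $h\ge0$. Then $g\le\sum a_nu_n$ everywhere, and $g\le-\sum a_nv_n$ on $\Omega_2$. Hence
$$\pi(g)=\|g^+\|\le\|a\|_s\le\|a\|_t\le\|g\|.\tag{4.6}$$
Consider the convex cone
$$\{Ja-h:\ a\in\ell_t^+,\ a_n=0\text{ for }n<m,\ h\ge0\}.\tag{4.7}$$
By (4.6), a bounded net in this cone has bounded coefficient sequences $a$, and these have a weak$^*$ convergent subnet. So the cone contains the weak$^*$ limits of its bounded nets, and it is weak$^*$ closed by the Krein–Šmulian theorem. By the bipolar theorem it equals $K_m^\circ$. The elements with finitely supported $a$ are norm dense in it.

Suppose now that $(g_j)$ is an obstruction, with constant $\eta$. For each $m$,
$$\mathrm d(g_j,K_m^\circ)=\sigma_{K_m\cap\mathbb B}(g_j)\to0.$$
Passing to a subsequence, we obtain from (4.7) elements $h_j\ge0$ and sequences $a^j\ge0$ with pairwise disjoint finite supports such that
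$$\|g_j-(Ja^j-h_j)\|\le\eta2^{-j}\qquad(j\ge1).$$
By (4.6), $\eta/2\le\|a^j\|_s\le\|a^j\|_t\le2$. Applying (4.6) to the sum of the first $l$ approximants gives
$$\pi(g_1+\dots+g_l)\le2\,l^{1/s}+1,\qquad\|g_1+\dots+g_l\|\ge\frac\eta2\,l^{1/t}-1.$$
Since $t<s$, this contradicts (4.1) for large $l$. Therefore $K$ is transparent by Theorem 4.2. ∎

### 4.3. Error bounds and Lipschitz-like continuity.

We return to the setting of [9], in the surjective case. Let $X$ be reflexive, $\gamma>0$ and $r_0:=(2-\sqrt2)/(2\gamma)$. Let $F$ be $C^2$ on the open ball $B(x_0,r_0)$, with $F'(x_0)$ regular. Put
$$\|T^{-1}y\|:=\inf\{\|u\|:F'(x_0)u\in y+C\},\qquad\|T^{-1}\|:=\sup_{y\in\mathbb B}\|T^{-1}y\|,$$
and $\xi:=\|T^{-1}(-F(x_0))\|$. Assume the weak $\gamma$-condition
$$\|T^{-1}F''(x)(u,v)\|\le\frac{2\gamma}{(1-\gamma\|x-x_0\|)^3}\quad\text{for }x\in B(x_0,r_0),\ u,v\in\mathbb B_X.$$
Fix $R\in(0,r_0]$, and measure $C^2$ perturbations $E$ by
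$$\|E\|_R:=\max\Big\{\|E(x_0)\|,\ \|E'(x_0)\|,\ \sup_{B(x_0,R)}\|E''\|\Big\}.$$
Let $\mathcal S(E)$ and $\mathcal S_{\rm cl}(E)$ be the solution sets of (1.1) and (1.2) for $F+E$.

**Corollary 4.5.** *Under these assumptions, let $K$ be transparent.*

(i) *If $\gamma\xi<3-2\sqrt2$, then*
$$\mathrm d(x_0,S)\le r^*:=\frac{2\xi}{1+\gamma\xi+\sqrt{(1+\gamma\xi)^2-8\gamma\xi}}.$$

(ii) *If $x_0\in S$ and $\ell>\|T^{-1}\|$, then there is a neighborhood $V$ of $x_0$ such that*
$$\mathcal S(E_1)\cap V\subseteq\mathcal S(E_2)+\ell\|E_1-E_2\|_R\,\mathbb B_X$$
*whenever $\|E_1\|_R$ and $\|E_2\|_R$ are sufficiently small.*

*Proof.* (i) By [9, Theorem 3.1 and (3.4)], there is $x^*\in S_{\rm cl}$ with $\|x^*-x_0\|\le r^*<r_0$. By [9, (2.19) and (2.9)], $F'(x)$ is regular for every $x\in B(x_0,r_0)$. Hence $x^*\in\overline S$.

(ii) Take $\ell'\in(\|T^{-1}\|,\ell)$. By [9, Corollary 4.14], applied to $C$, the inclusion holds for $\mathcal S_{\rm cl}$ with constant $\ell'$. Thus each $x_1\in\mathcal S(E_1)\cap V$ lies within $\ell'\|E_1-E_2\|_R$ of some $x_2\in\mathcal S_{\rm cl}(E_2)$. If $V\subseteq B(x_0,R)$ and the perturbations are small enough, then $(F+E_2)'(x_2)$ is regular by Proposition 2.1(i). Hence $x_2\in\overline{\mathcal S(E_2)}$. This proves the inclusion when $\|E_1-E_2\|_R>0$. Otherwise $E_1=E_2$ on $V$, and the inclusion is immediate. ∎

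*Remark* 4.1. If $Y$ is reflexive and $K$ is $\sigma$-cs-compact, then transparency is also necessary for either conclusion to hold for all such systems. Indeed, if $K$ is not transparent, Theorem 4.2 gives a closed subspace $N$ with $N-C=Y$ and $N-K\ne Y$. Take $X=N$.

For $y\notin N-K$, the map $F(x)=x-y$ satisfies the weak $\gamma$-condition for every $\gamma>0$ and has $S=\emptyset$, so (i) fails. Next, $K-N$ is a proper dense convex set and so has empty interior. For $k\in K$, the map $F(x)=x+k$ therefore has $0\in S$, while $\mathcal S(E)=\emptyset$ for some arbitrarily small constant perturbations $E$. So (ii) fails.

Our last example is a cone to which Corollary 4.5 applies although (1.4) fails.

*Example* 4.1. Let $Y=L_p$ with $1<p<\infty$, and let $C$ be its positive cone. Let $\mathcal M$ be the uncentered Hardy–Littlewood maximal operator on $[0,1]$, and let $\mu$ be its norm on $L_p$. Consider the convex cone of $A_1$ weights
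$$K:=\{w\in C\setminus\{0\}:\ \mathcal Mw\le\lambda w\text{ a.e. for some }\lambda\}.$$
For $c\in C_1$ and $\lambda\ge2\mu$, the series of Rubio de Francia [14],
$$w:=\sum_{j\ge0}\lambda^{-j}\mathcal M^jc,$$
satisfies $\mathcal Mw\le\lambda w$ and $\|w-c\|\le\mu/(\lambda-\mu)$. The set
$$D_\lambda:=\{w\in C:\ \mathcal Mw\le\lambda w,\ \|w\|\le2\}$$
is closed, bounded and convex, and it lies in $K_0$. We have just shown that $C_1\subseteq D_\lambda+\frac\mu{\lambda-\mu}\mathbb B$. Letting $\lambda\to\infty$ gives $\overline K=C$ and $\delta(K)=0$, so $K$ is transparent. In other words, every solution of a $C^1$ system $F(x)\ge0$ in $L_p$ at which (1.3) holds is a limit of solutions whose slack $F(x)$ is an $A_1$ weight.

To see that $\operatorname{srec}K=\emptyset$, let $k\in K$. Choose $b$ such that $G:=\{k\le b\}$ has positive measure, and let $t_0\in(0,1)$ be a density point of $G$. Define $c\in C$ by $c(t):=(t_0-t)^{-1/(2p)}$ for $t<t_0$ and $c(t):=0$ otherwise. For small $\varepsilon>0$, the set $G\cap(t_0,t_0+\varepsilon)$ has positive measure, and on it
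$$k+c\le b,\qquad\mathcal M(k+c)\ge\tfrac12\varepsilon^{-1/(2p)}.$$
Hence $k+c\notin K$. Since $\operatorname{srec}K\subseteq K$, the strong recession cone is empty.
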